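# Steady State Policies and the Curse of Dimensionality: A Dichotomy for Deterministic Dynamic Programs with Local Costs

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A dynamic program with $n$ discrete state variables has exponentially many states, even when its costs take only a few lines to write down. Flynn [7] attacks this difficulty with a *steady state policy* (SSP), which guides the system to a target found by static optimization and then holds it there. He shows that finding the best guidance rule is a shortest route problem on the original state space, so the dimension returns at the second step. His remedy is to optimize over $M$-stage paths, with no advance bound on the $M$ required. Two questions arise. Which costs make steady states optimal? And when they do, has the curse of dimensionality been removed, or only moved into the transient?

This paper answers both questions for programs with *local costs*. Each state variable takes values in a fixed finite set, and every transition is feasible. The cost of a transition is a sum of $q$ terms drawn from a fixed finite library $\Gamma$ of integer-valued functions. Terms may repeat, so weights are counted in unary. We prove that every library has one of two behaviors.

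In the first case, every program has an SSP with finite opportunity cost, and the transient is short. After a number of stages polynomial in $n$ and $q$, the optimal costs between all pairs of states are exactly periodic, apart from linear growth. The best target, guidance rule, and tail can be computed in polynomial time. So can the *exact* optimal $N$-stage cost, with $N$ written in binary. This case includes submodular costs on any finite lattice of values, as well as bisubmodular and $k$-submodular costs.

In the second case, SSPs can fail to be average-cost optimal. Deciding whether they fail is PSPACE-complete, and so is the $N$-stage problem. Thus, unless P = PSPACE, a library escapes the curse of dimensionality exactly when steady states are always optimal for it.

The dividing line is the one that Thapper and Živný [18] found for minimizing a *static* sum of local terms. We use their theorem and the linear programming results of [13]. Applied directly to $N$ stages, those results take time polynomial in $N$, and they do not say how large $N$ must be. Orlin [15] showed that many periodic versions of NP-complete problems are PSPACE-complete, and our hardness proof is of his kind. Periodic constraint problems are studied further in [3, 14]. Algorithms polynomial in $\log N$ are classical for network flows over time [8, 10]. Eventual periodicity of optimal costs is also classical [4], but the general bounds on its onset [9] grow with the number of states. The polynomial bound for all libraries of the first kind, and the resulting algorithms, are the main contribution here.

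The obstacle is that optimal cycles can be very long. For example, groups of variables may rotate at no cost with different prime periods, and it might pay to wait for a rare alignment before moving to the target. Section 5 shows that an optimal path soon meets an optimal cycle, and Section 6 shows that waiting is never necessary. Sections 3 and 4 prepare for these results. Section 7 gives the algorithms, Section 8 treats the second case, and Section 9 examines weights written in binary.

## 2. THE MODEL AND MAIN RESULTS

### 2.1. *Programs with Local Costs*

Fix a finite set $\Lambda$ of *levels* and a finite set $\Gamma$ of integer-valued functions on powers of $\Lambda$, the *library*. Assume that $\Gamma$ contains the zero function of one variable and is closed under fixing arguments. Any finite set can be enlarged in this way. A *$\Gamma$-sum* is a sum of members of $\Gamma$, each applied to a list of variables.

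A *$\Gamma$-program* has state space $S=\Lambda^n$. In state $s$ one chooses any next state $s'$ and pays

$$c(e)=\sum_{j=1}^q\phi_j(e_j),\qquad e=(s,s'),\quad \phi_j\in\Gamma, \tag{2.1}$$

where $e_j$ is a prescribed list of coordinates of $s$ and $s'$. By adding zero terms, we assume that each of these $2n$ coordinates occurs in some term. A *constant* depends only on $\Gamma$. *Polynomial* means bounded by a polynomial in $n$ and $q$ that depends only on $\Gamma$.

Let $V^N(s,s')$ be the least cost of an $N$-stage path from $s$ to $s'$, and call a path attaining it *optimal*. Let $V_*^N(s)=\min_{s'}V^N(s,s')$. A *cycle* is a closed path, possibly with repeated states, and a *loop* is a cycle with one stage. Put $c^*=\min_s c(s,s)$. Let $K\geq1$ be an integer bound on $|c-c^*|$, of order $q$.

As in [7], the *opportunity cost* of a policy $\pi$ is

$$\mathrm{OC}(\pi,s)=\limsup_N\,[V_\pi^N(s)-V_*^N(s)].$$

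If some cycle has mean cost below $c^*$, no SSP is average-cost optimal. Otherwise, closing a path into a cycle gives $V^N(s,s')\geq Nc^*-K$. An SSP then has finite opportunity cost exactly when its target $s^*$ satisfies $c(s^*,s^*)=c^*$. If it reaches such a target in $M$ stages, then

$$\mathrm{OC}(\pi,s)=[V_\pi^M(s)-Mc^*]+\limsup_N\,[Nc^*-V_*^N(s)]. \tag{2.2}$$

The last term does not depend on $\pi$. For such a target, recall from [7] the limits

$$W^G_{s^*}(s)=\lim_M[V^M(s,s^*)-Mc^*],\qquad W^L_{s^*}(s)=\lim_M[Mc^*-V^M(s^*,s)],$$

$$\mathrm{OC}(s^*)=\lim_M[Mc^*-V_*^M(s^*)].$$

These are the cost of optimal guidance, the least excessive function, and the tail penalty. When levels are represented by indicator vectors, a *Lagrangian saddle-point* (LSP) exists exactly when some $W(s)=\sum_iw_i(s_i)$ satisfies

$$c(s,s')+W(s')-W(s)\geq c^*\qquad\text{for all }s,s'. \tag{2.3}$$

### 2.2. *The Dichotomy*

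An operation $g:\Lambda^k\to\Lambda$ is *symmetric* if its value does not depend on the order of its arguments. Operations act on vectors coordinatewise. A *symmetric fractional polymorphism* of arity $k$ is a probability distribution $\omega$ on such operations for which

$$E_{g\sim\omega}F(g(x^1,\dots,x^k))\leq\frac1k\sum_{i=1}^kF(x^i) \tag{2.4}$$

holds for every $F\in\Gamma$ and all $x^1,\dots,x^k$. Call $\Gamma$ *steady* if it has one of arity two. This is a finite linear programming condition. For submodular costs, $\omega$ gives probability $1/2$ each to meet and join.

**THEOREM 2.1.** *The following are equivalent for a library $\Gamma$.*

(a) *Every $\Gamma$-program has an SSP with finite opportunity cost.*

(b) *Every $\Gamma$-program has an LSP.*

(c) *$\Gamma$ is steady.*

**THEOREM 2.2.** *Let $\Gamma$ be steady. There are a polynomial $T$ and a positive integer $m$ of polynomial bit length such that the following hold for every $\Gamma$-program.*

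(a) *$V^{N+m}(s,s')=V^N(s,s')+mc^*$ for all $N\geq T$ and $s,s'\in S$.*

(b) *If $c(s^*,s^*)=c^*$, the limits $W^G_{s^*}(s)$, $W^L_{s^*}(s)$, and $\mathrm{OC}(s^*)$ are attained at $M=T$ and can be computed in polynomial time. Given $s$, one can also compute in polynomial time an SSP with the least opportunity cost at $s$ among all SSPs, whatever their targets.*

(c) *Given $s$ and $N$, one can compute $V_*^N(s)$ and an optimal first action in time polynomial in $n$, $q$, and $\log N$.*

**THEOREM 2.3.** *If $\Gamma$ is not steady, it is PSPACE-complete to decide whether a $\Gamma$-program has an SSP with finite opportunity cost. It is also PSPACE-complete to decide whether $V_*^N(s)<v$, for $N$ and $v$ written in binary.*

Theorem 2.1 follows readily from the static theory. Most of the work goes into Theorem 2.2. For these programs, part (b) solves the guidance and tail problems of [7, Sects. 7 and 8] and the target selection problem left aside in [7, Remark 6.1]. Our bound $T$ has large degree, and we have not tried to reduce it.

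## 3. LOCAL SOLUTIONS AND CONVEX SETS

### 3.1. *The Static Problem*

Say that $\Gamma$ *expresses* $F$ if $F$ results from minimizing a $\Gamma$-sum over some of its variables. A *local solution* $\mu$ of a $\Gamma$-sum gives each variable $v$ a distribution $\mu_v$ on $\Lambda$. It also gives each term a distribution $\mu_j$ on its argument lists, with marginal $\mu_v$ at every position occupied by $v$. Its cost is $\sum_jE_{\mu_j}\phi_j$. Local solutions form a polytope of polynomial description size.

The next theorem collects what we need from [13, Theorem 5 and Sect. 3.3] and [18, Sects. 2.4 and 3].

**THEOREM 3.1.** *There is a nonempty $\Lambda'\subset\Lambda$ such that the following hold, where $\Gamma'$ is the restriction of $\Gamma$ to $\Lambda'$.*

(a) *Every $\Gamma$-sum has the same minimum over $\Lambda'$ as over $\Lambda$.*

(b) *For each $a\in\Lambda'$, $\Gamma'$ expresses a function $U_a$ of one variable whose only minimizer is $a$.*

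(c) *If $\Gamma$ is steady, then $\Gamma$ and $\Gamma'$ have symmetric fractional polymorphisms of every arity $k\geq2$. The minimum of a $\Gamma$-sum then equals the least cost of a local solution, and a minimizer can be found in time polynomial in the size of the sum.*

(d) *If $\Gamma$ is not steady, then $\Gamma'$ expresses a function $h$ of two variables whose set of minimizers is $\{(a,b),(b,a)\}$, for some $a\neq b$.*

### 3.2. *Multipliers*

From here through Section 7, $\Gamma$ is steady and $c$ is shifted so that $c^*=0$.

Call a local solution of (2.1) *stationary* if $\mu_{s_i}=\mu_{s'_i}$ for each $i$. These are the local solutions of $c(s,s)$, so their least cost is zero. A transition $e$ defines a local solution $\delta_e$, and averaging these around a cycle gives a stationary one.

Let $w_i(a)$ be optimal linear programming multipliers for the stationarity constraints, and put $W(s)=\sum_iw_i(s_i)$. The Lagrangian is nonnegative on all local solutions. In particular,

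$$\bar c(s,s')\equiv c(s,s')+W(s')-W(s)\geq0.$$

Thus all cycles have nonnegative cost. This proves that (c) implies (b) in Theorem 2.1, and (b) implies (a) by Section 2.1.

Suppose $\mu$ is stationary and $\mu_j(e_j)\geq\varepsilon>0$ for every $j$. Then $\mu=\varepsilon\delta_e+(1-\varepsilon)\mu'$ for some local solution $\mu'$. Evaluating the Lagrangian gives

$$0\leq\bar c(e)\leq\operatorname{cost}(\mu)/\varepsilon. \tag{3.1}$$

### 3.3. *Convexity*

Through Section 6, assume also that $\Lambda=\Lambda'$. Section 7 removes this assumption.

Fix a symmetric fractional polymorphism $\omega_k$ for each $k\geq2$. An *operation* now means one in the support of some $\omega_k$. Call a subset of a power of $\Lambda$ *convex* if it is closed under all operations, and let $\langle A\rangle$ be the least convex set containing $A$. A function on a convex set is *convex* if it satisfies (2.4) for every $\omega_k$, and *affine* if equality always holds.

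Convexity of functions is preserved by sums, positive multiples, and minimization over some of the variables. The minimizers of a convex function form a convex set. Applying (2.4) to $U_a$ shows that $g(a,\dots,a)=a$ for every operation. Hence fixing variables also preserves convexity. Every vector $x$ is the only minimizer of the convex function $U_x(y)=\sum_iU_{x_i}(y_i)$.

For a local solution $\mu$, define $\mu^{[k]}$ by replacing each of its distributions with the law of $g(\alpha^1,\dots,\alpha^k)$. Here $g\sim\omega_k$ and the $\alpha^i$ are independent samples from that distribution. This preserves consistency and stationarity, and it does not increase the expectation of any term.

Let $R_j$ be the set of lists to which some zero-cost stationary solution gives positive probability in term $j$. Define

$$R=\{e:e_j\in R_j\text{ for all }j\}.$$

**LEMMA 3.1.** *The sets $R_j$ and $R$ are convex, and $\bar c=0$ on $R$. Every path in $R$ is optimal. A cycle has zero cost if and only if it lies in $R$.*

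*Proof.* Averaging gives a zero-cost stationary solution $\mu$ whose supports are the $R_j$. Each $\mu^{[k]}$ also has zero cost, which proves convexity. By (3.1), $\bar c=0$ on $R$. Since $\bar c\geq0$ everywhere, paths in $R$ are optimal and cycles in $R$ cost zero. Conversely, a zero-cost cycle defines a zero-cost stationary solution. ∎

The next lemma depends on the finiteness of the costs, through the functions $U_a$. A related but weaker property, near-unanimity, appears in [6].

**LEMMA 3.2.** *Some composition $\operatorname{maj}$ of operations satisfies*

$$\operatorname{maj}(x,x,y)=\operatorname{maj}(x,y,x)=\operatorname{maj}(y,x,x)=x.$$

*Proof.* First, if a convex set is split into two nonempty parts, some two-element convex subset meets both. To see this, take a minimal convex subset $B$ meeting both parts. Suppose it contains $x\neq x'$ from one part and $y$ from the other. By continuity, for some $0<\theta<1$ the minimizers of $\theta U_x+(1-\theta)U_y$ on $B$ meet both parts. This function is then constant on $B$, so $x$ is the only maximizer of $U_y$ on $B$. The same holds for $x'$, a contradiction.

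Next, let $Q$ be a convex set containing $(x',y,z)$, $(x,y',z)$, and $(x,y,z')$, where the entries are vectors. We claim that $(x,y,z)\in Q$. Suppose not.

Split $\langle\{x,x'\}\rangle$ according to whether $(\,\cdot\,,y,z)$ lies in $Q$. There is a convex pair $\{\hat x,\hat x'\}$ with $(\hat x,y,z)\notin Q$ and $(\hat x',y,z)\in Q$. Write $\hat x=f(x,x')$ for a composition $f$ of operations. Applying $f$ to the given points shows that $(\hat x,f(y',y),z)$ and $(\hat x,y,f(z',z))$ lie in $Q$. So we have a counterexample whose first pair is convex.

Repeat this for the other two pairs. A pair that is already convex is unchanged, since its new primed element belongs to it and cannot be the unprimed one. We may therefore assume that all three pairs are convex.

By (2.4) for $U_x$, an operation $g\sim\omega_2$ satisfies $g(x,x')=x$ with probability at least $1/2$. The same holds for the other pairs. Hence some $g$ selects the unprimed element of two pairs, say the first two. Then $g((x',y,z),(x,y',z))=(x,y,z)$, which proves the claim.

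Finally, let $x,y\in\Lambda^{\Lambda\times\Lambda}$ be the two coordinate projections. By the claim, $(x,x,x)$ lies in the convex hull of $(y,x,x)$, $(x,y,x)$, and $(x,x,y)$. A composition that produces it has the required identities. ∎

By the theorem of Baker and Pixley [1], a set of vectors closed under $\operatorname{maj}$ consists of all vectors whose restrictions to pairs of coordinates lie in its corresponding projections. In particular, a decreasing chain of such subsets of $S$ has at most

$$\beta=n^2|\Lambda|^2$$

strict inclusions.

## 4. CYCLES IN CONVEX RELATIONS

This section concerns reachability and does not involve costs. Its tools come from universal algebra. Lemma 4.1 is a variant of Jónsson's lemma [12], the ideals below are absorbing sets in the sense of [2], and the chains (4.1) are related to path duality [5].

**LEMMA 4.1.** *Let $A,B\subset\Lambda^J$ be nonempty, with $\operatorname{maj}(x,y,x')\in A$ and $\operatorname{maj}(x,y,y')\in B$ for all $x,x'\in A$ and $y,y'\in B$. Let $I\subset J$, and suppose no member of $A$ agrees with a member of $B$ throughout $I$. Then the projections of $A$ and $B$ on some coordinate in $I$ are disjoint.*

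*Proof.* Choose $x\in A$ and $y\in B$ that agree on as many coordinates in $I$ as possible, and choose $i\in I$ where they differ. If $x'\in A$ and $y'\in B$ agreed at $i$, then $\operatorname{maj}(x,y,x')$ and $\operatorname{maj}(x,y,y')$ would agree at $i$ and wherever $x$ and $y$ do. ∎

Put

$$\kappa=n2^{|\Lambda|},\qquad m=(\kappa(\beta+1))!,\qquad P=\kappa^4(\beta+1)+2\beta.$$

For a relation $Q$, let $Q^t(H)$ be the set of states reachable from $H$ in exactly $t$ stages. Negative $t$ refers to the reversed relation.

**LEMMA 4.2.** *Let $Q\subset S\times S$ be convex.*

(a) *Every state on a cycle in $Q$ lies on a cycle in $Q$ of length $m$.*

(b) *Every $P$-stage path in $Q$ contains a state that lies on a cycle in $Q$.*

(c) *Let $(x_t)$ and $(y_t)$ be $m$-periodic paths in $Q$. If $y_0\in Q^{km}(x_0)$ for some $k\geq1$, then $y_\kappa\in Q^\kappa(x_0)$.*

*Proof.* Let $C$ be the set of states on two-way infinite paths in $Q$. The sets of states that begin $t$-stage paths are convex and decreasing, so they stabilize by $t=\beta$. The same holds for states that end such paths. Thus $C$ is convex and contains every state of a path that is at least $\beta$ stages from both ends. Restrict $Q$ to $C$. Every state now has a predecessor and a successor.

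Call a nonempty $H\subset C$ an *ideal* if $\operatorname{maj}(x,y,z)\in H$ whenever $x,y,z\in C$ and two of them lie in $H$. Singletons are ideals, and so are $Q(H)$ and $Q^{-1}(H)$ when $H$ is. An ideal is *basic* if it has the form $\{x\in C:x_i\in A\}$. There are at most $\kappa$ basic ideals. By Lemma 4.1, if two ideals are disjoint, the first lies in a basic ideal disjoint from the second.

Suppose $y\notin Q^N(x)$. Then there are basic ideals $H_0,\dots,H_N$ with

$$x\in H_0,\qquad Q(H_t)\subset H_{t+1},\qquad y\notin H_N. \tag{4.1}$$

Indeed, choose them successively so that $H_t$ misses $Q^{t-N}(y)$. If $N\geq\kappa$, there is a repetition $H_u=H_{u+p}=H$ with $p\geq1$ and $u+p\leq\kappa$. It satisfies $Q^p(H)\subset H$.

For (a), suppose $x\notin Q^m(x)$, and apply this with $y=x$ and $N=m$. The decreasing sets $Q^{kp}(H)$ stabilize by $k=\beta$. Since $p$ divides $m$ and $m-u\geq p\beta$, we obtain

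$$Q^u(x)\subset H,\qquad x\notin Q^j(H)\quad\text{if }j\geq p\beta\text{ and }j\equiv-u\pmod p. \tag{4.2}$$

So $x$ returns to itself at no large multiple of $p$, and it lies on no cycle.

For (b), consider a two-way infinite path $(x_t)$ and a time $t$ at which $x_t$ lies on no cycle. Take $H,u,p$ as in (4.2) for $x=x_t$. Among the times congruent to $t+u$ modulo $p$, the path is in $H$ at time $t+u$ but at no time up to $t-p\beta$. Its first visit to $H$ in this residue class therefore lies in $(t-\kappa\beta,t+\kappa]$. That visit is determined by $H$, $p$, and the residue class, for which there are at most $\kappa^3$ choices. Hence at most $\kappa^4(\beta+1)$ times $t$ are of this kind. A $P$-stage path has more consecutive states than this in $C$.

For (c), suppose $y_\kappa\notin Q^\kappa(x_0)$, and apply (4.1) with $N=\kappa$. Then $x_u\in H$ and $y_u\notin H$. But one can go from $x_u$ to $x_m=x_0$, then to $y_0$, then to $y_u$, in $(k+1)m$ stages. This is a multiple of $p$, contradicting $Q^p(H)\subset H$. ∎

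## 5. OPTIMAL PATHS AND CRITICAL STATES

Call a state *critical* if it lies on a zero-cost cycle.

**THEOREM 5.1.** *There is a polynomial $L$ such that any $L$ consecutive states of an optimal path include a critical state.*

*Proof.* Let $r$ be the largest arity in $\Gamma$. Choose a constant $k_0\geq2$ with two properties, for each $\phi\in\Gamma$ and each set $A$ of argument lists for $\phi$. First, operations of arity at most $k_0$ generate $\langle A\rangle$ from $A$. Second, if $\phi$ is not affine on $\langle A\rangle$, then (2.4) is strict there for some $k\leq k_0$ and some arguments. This is possible because there are finitely many pairs $(\phi,A)$.

Take $L\geq3$ consecutive states. The subpath joining them costs at most $2K$, since one could instead travel by way of a zero-cost loop. Close it into a cycle of length $L$. Its stationary solution $\mu$ costs at most $3K/L$.

Put $\eta=1/(2Pq|\Lambda|^r)$, and define

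$$A_j=\{\alpha:\mu_j(\alpha)\geq\eta\},\qquad Q=\{e:e_j\in\langle A_j\rangle\text{ for all }j\}.$$

A randomly placed window of $P$ consecutive transitions of the cycle leaves $Q$ with probability at most $Pq|\Lambda|^r\eta=1/2$. So some window stays in $Q$. By Lemma 4.2(b), one of our $L$ states lies on a cycle in $Q$. It remains to show that all cycles in $Q$ cost zero when $L$ is a sufficiently large polynomial.

Let one *round* replace $\mu$ by the mean of $\mu^{[2]},\dots,\mu^{[k_0]}$. After $|\Lambda|^r$ rounds we have a stationary solution $\nu$, of cost at most $3K/L$, with $\nu_j(\alpha)\geq\varepsilon$ for every $\alpha\in\langle A_j\rangle$. Here $\varepsilon$ is a positive constant times a constant power of $\eta$, and it does not depend on $L$.

If some $\phi_j$ were not affine on $\langle A_j\rangle$, one more round would lower the cost by at least $\gamma\varepsilon^{k_0}$, for a constant $\gamma>0$. Choose

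$$L>3K\max\{1/\varepsilon,\ 1/(\gamma\varepsilon^{k_0})\}.$$

Stationary solutions have nonnegative cost, so this decrease is impossible. Hence $c$ is affine on $Q$. Also, (3.1) shows that each loop in $Q$ has cost in $[0,1)$, and so has cost zero.

Now let $e^1,\dots,e^k$ form a cycle in $Q$, with $k\geq2$. For $g\sim\omega_k$, symmetry makes $g(e^1,\dots,e^k)$ a loop in $Q$. Since $c$ is affine, the mean cost of the cycle is the expected cost of this loop, which is zero. ∎

## 6. GUIDANCE BETWEEN CYCLES

This section shows that any zero-cost cycle can be joined optimally to any other in polynomially many stages, starting at any phase. The proof breaks the move into elementary moves and shows that each elementary move has only polynomially many distinct phases.

### 6.1. *A Distance on Cycles*

Let $\mathcal Z$ be the convex set of two-way infinite $m$-periodic paths $X=(x_t)$ with zero cost per period. Let $\sigma$ be the shift, $(\sigma X)_t=x_{t+1}$. By Lemmas 3.1 and 4.2(a), every critical state lies on a member of $\mathcal Z$.

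The convex functions $X\mapsto c(x_t,x_{t+1})$ sum to zero over a period, so each is affine on $\mathcal Z$. Hence

$$\xi(X)=\frac1m\sum_{k=0}^{m-1}\sum_{t=0}^{k-1}c(x_t,x_{t+1})$$

is affine. It satisfies $\xi(X)-\xi(\sigma X)=c(x_0,x_1)$. For $M\geq1$, define the convex function

$$d_M(X,Y)=V^M(x_0,y_M)-\xi(X)+\xi(\sigma^MY).$$

Lemma 3.1 gives $d_M(X,X)=0$. Joining paths gives

$$d_{M+M'}(X,Z)\leq d_M(X,Y)+d_{M'}(\sigma^MY,\sigma^MZ). \tag{6.1}$$

Taking $Y=Z$ shows that $d_M$ is nonincreasing in $M$. It is bounded below and its values are multiples of $1/m$, so it equals a convex function $d$ for all large $M$. Taking $Y=X$ gives $d(X,Z)\leq d(\sigma X,\sigma Z)$, and periodicity forces equality. Thus $d$ is shift invariant, and by (6.1) it satisfies the triangle inequality. Put

$$\Delta_M=d_M-d\geq0,\qquad \rho(X,Y)=d(X,Y)+d(Y,X).$$

**THEOREM 6.1.** *There is a polynomial $M_0$ such that $\Delta_{M_0}=0$ on $\mathcal Z\times\mathcal Z$.*

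The proof requires three lemmas and some notation. For large multiples $M$ of $m$,

$$\rho(X,Y)=V^M(x_0,y_0)+V^M(y_0,x_0).$$

So $\rho$ is a convex pseudometric with values in $\{0,\dots,4K\}$, and it vanishes when $x_0=y_0$. Write $X\sim Y$ if $\rho(X,Y)=0$, and let $[X]$ be the class of $X$. Convexity of $\rho$ shows that all operations respect $\sim$.

If $X\sim Y$, the two optimal paths above form a cycle in $R$. Lemma 4.2(c) gives a path in $R$ from $x_0$ to $y_\kappa$. It remains optimal when continued along $Y$. Therefore

$$X\sim Y\quad\text{implies}\quad\Delta_\kappa(X,Y)=0. \tag{6.2}$$

Say that $Y$ is *between* $X$ and $Z$ if $\rho(X,Y)+\rho(Y,Z)=\rho(X,Z)$. The same equality then holds for $d$, and (6.1) gives

$$\Delta_{M+M'}(X,Z)\leq\Delta_M(X,Y)+\Delta_{M'}(\sigma^MY,\sigma^MZ). \tag{6.3}$$

For $g\sim\omega_2$, convexity bounds both $E\rho(X,g(X,Y))$ and $E\rho(g(X,Y),Y)$ by $\rho(X,Y)/2$. By the triangle inequality, both bounds are equalities, and $g(X,Y)$ is always between $X$ and $Y$.

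Call $(X,Y)$ *prime* if $\rho(X,Y)>0$ and every element between $X$ and $Y$ lies in $[X]\cup[Y]$. For a prime pair, $g(X,Y)$ lies in each of the two classes with probability $1/2$. Shifts of prime pairs are prime.

### 6.2. *Prime Pairs*

Call a function on a power of $\mathcal Z$ *admissible* if it is convex, nonnegative, and zero whenever all its arguments are equal. The next two lemmas imitate the projection of one prime interval onto another in a modular lattice. The use of a Markov chain of operations follows [18].

**LEMMA 6.1.** *Let $(X,Y)$ be prime, let $F$ be admissible, and let $\mathbf Z$ be a list of arguments for $F$. There is a map $\chi:\mathcal Z\to[X]\cup[Y]$ that acts on each coordinate separately, sends each of $[X]$ and $[Y]$ into itself, and satisfies $F(\chi\mathbf Z)\leq F(\mathbf Z)$.*

*Proof.* For $g\sim\omega_2$, define two maps of $\mathcal Z$ as follows.

- Case 1: $g(X,Y)\sim Y$. Put $\chi_gZ=g(Z,X)$ and $\chi'_gZ=g(Z,Y)$.
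- Case 2: $g(X,Y)\sim X$. Put $\chi_gZ=g(Z,Y)$ and $\chi'_gZ=g(Z,X)$.

In both cases $\chi_g$ sends each of $[X]$ and $[Y]$ into itself. Apply (2.4) to $\mathbf Z$ and $(X,\dots,X)$, then to $\mathbf Z$ and $(Y,\dots,Y)$, and add. For every admissible $F$, this gives

$$EF(\chi_g\mathbf Z)+EF(\chi'_g\mathbf Z)\leq F(\mathbf Z). \tag{6.4}$$

Consider the finite Markov chain $Z\mapsto\chi_gZ$, and let $Z$ be recurrent. Apply (6.4) with $F=\rho$ to the pairs $(X,Z)$ and $(Y,Z)$. The functions $\rho(X,\cdot)$ and $\rho(Y,\cdot)$ are superharmonic, hence constant on the recurrent class of $Z$. The second term in (6.4) must then vanish, so $\chi'_gZ\sim\chi'_gX$ for every $g$.

In Case 1, $g(Z,X)$ is between $Z$ and $X$ and is as far from $X$ as $Z$ is. Thus $g(Z,X)\sim Z$, while $g(Z,Y)\sim Y$. In Case 2, the same reasoning gives $g(Z,Y)\sim Z$ and $g(Z,X)\sim X$. Convexity of $\rho$ at $(X,Y)$ and $(Z,Z)$ now yields

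$$\tfrac12\rho(X,Y)\geq E\rho(g(X,Z),g(Y,Z))=\tfrac12\rho(Z,Y)+\tfrac12\rho(X,Z).$$

So $Z$ is between $X$ and $Y$, and it belongs to $[X]\cup[Y]$.

Compose $N$ independent maps $\chi_g$. As $N\to\infty$, the composition sends all of $\mathcal Z$ into $[X]\cup[Y]$ with probability tending to one. By (6.4), the expected value of $F$ at the image of $\mathbf Z$ is at most $F(\mathbf Z)$. Since $F$ takes finitely many values, some composition has all the required properties. ∎

For $F$ on $\mathcal Z\times\mathcal Z$, let $F[X,Y]$ denote its minimum over $[X]\times[Y]$. Put $\tau=n3^{|\Lambda|}$.

**LEMMA 6.2.** *For each prime pair $(X,Y)$ there is a $p$, $1\leq p\leq\tau$, such that*

$$F[\sigma^{t+p}X,\sigma^{t+p}Y]=F[\sigma^tX,\sigma^tY]$$

*for every integer $t$ and every admissible $F$ on $\mathcal Z\times\mathcal Z$.*

*Proof.* No member of $[X]$ has the same state at time zero as a member of $[Y]$. Since $\operatorname{maj}$ respects $\sim$, Lemma 4.1 applies to these classes. It gives an $i$ such that the sets $A$ and $A'$ of levels taken by coordinate $i$ at time zero, on $[X]$ and $[Y]$ respectively, are disjoint. Call $(i,A,A')$ a *type* of the pair. There are at most $\tau$ types.

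Suppose another prime pair $(X',Y')$ has the same type. We may choose it within its classes so that $F(X',Y')=F[X',Y']$. Apply Lemma 6.1 for $(X,Y)$, with $\mathbf Z=(X',Y')$. On coordinate $i$ at time zero, $\chi$ sends $A$ into $A$ and $A'$ into $A'$. Consequently $\chi X'\in[X]$ and $\chi Y'\in[Y]$, so $F[X,Y]\leq F[X',Y']$. By symmetry, equality holds.

Two of the pairs $(\sigma^uX,\sigma^uY)$, $0\leq u\leq\tau$, share a type. Let $p$ be the difference of their indices. Applying the equality just proved to all shifts of $F$ gives the result. ∎

**LEMMA 6.3.** *For each prime pair $(X,Y)$ there is a $t$ with $\Delta_L[\sigma^tX,\sigma^tY]=0$.*

*Proof.* Choose $M$ with $d_M=d$, and take an optimal $M$-stage path from $x_0$ to $y_M$. By Theorem 5.1, it has critical states at times $0=t_0<\dots<t_l=M$ whose gaps are at most $L$. Choose $Z^j\in\mathcal Z$ passing through the path's state at time $t_j$, with $Z^0=X$ and $Z^l=Y$. The terms in $\xi$ telescope, and $d_M$ is nonincreasing in $M$, so

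$$\sum_{j<l}d_L(\sigma^{t_j}Z^j,\sigma^{t_j}Z^{j+1})\leq d(X,Y).$$

Regard the left side plus $d(Z^l,Z^0)$ as a function $F$ of $(Z^0,\dots,Z^l)$. It is convex and vanishes on equal arguments. For all arguments, the triangle inequality gives

$$F\geq\rho(Z^0,Z^l)+\sum_{j<l}\Delta_L(\sigma^{t_j}Z^j,\sigma^{t_j}Z^{j+1}). \tag{6.5}$$

Thus $F$ is admissible. Its value at our list is at most $\rho(X,Y)$.

Apply Lemma 6.1. The new list lies in $[X]\cup[Y]$, starts in $[X]$, and ends in $[Y]$. By (6.5), all its $\Delta_L$ terms vanish. One of these terms joins a member of $[X]$ to a member of $[Y]$. ∎

*Proof of Theorem 6.1.* Let $(X,Y)$ be prime. The function $(\rho+\Delta_L)(Z,Z')=d_L(Z,Z')+d(Z',Z)$ is admissible, and $\rho$ depends only on classes and is shift invariant. Lemmas 6.2 and 6.3 therefore give $X'\sim X$, $Y'\sim Y$, and a time $t$ with

$$\kappa\leq t\leq\kappa+\tau,\qquad\Delta_L(\sigma^tX',\sigma^tY')=0.$$

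Move from $X$ to $X'$ in $t$ stages, then to $Y'$ in $L$ stages, then to $Y$ in $\kappa$ stages. By (6.2) and (6.3), $\Delta_{M_1}(X,Y)=0$ for $M_1=L+\tau+2\kappa$.

Now take any pair with $\rho(X,Y)>0$. Choose a longest chain from $X$ to $Y$ whose successive distances are positive and sum to $\rho(X,Y)$. It has at most $4K$ links, and each link is prime. Repeated use of (6.3) gives $\Delta_{M_0}(X,Y)=0$ for $M_0=4KM_1$. Pairs with $\rho=0$ are covered by (6.2). ∎

**COROLLARY 6.1.** *If $N\geq T_0\equiv2L+M_0$, any two states are joined by an optimal $N$-stage path that follows a member of $\mathcal Z$ from time $L+M_0$ to time $N-L$.*

*Proof.* An optimal path has critical states among its first $L$ and its last $L$ states. They are $M\geq M_0$ stages apart, and we may write them as $x_0$ and $y_M$ with $X,Y\in\mathcal Z$. Since $d_M(X,Y)=d_{M_0}(X,Y)$, the intervening path can be replaced, at the same cost, by an $M_0$-stage path to $y_{M_0}$ followed by a segment of $Y$. ∎

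## 7. COMPUTING OPTIMAL POLICIES

We now prove Theorem 2.2 for any steady library. Let $S'=(\Lambda')^n$. Fixing the endpoints of a path leaves a $\Gamma$-sum, so by Theorem 3.1(a) its other states may be taken in $S'$. Sections 3.3 through 6 apply to the program restricted to $S'$, which has the same $c^*$. Put $T=T_0+2$.

### 7.1. *Periodicity and Steady State Policies*

*Proof of Theorem 2.2(a) and (b).* Apply Corollary 6.1 to the part of an optimal path in $S'$. For $N\geq T$, inserting one period gives $V^{N+m}\leq V^N$. Deleting one period from an optimal $(N+m)$-stage path gives the reverse inequality. This proves (a).

If $c(s^*,s^*)=0$, then $V^N(s,s^*)$ and $V^N(s^*,s)$ are nonincreasing in $N$. By (a), they are constant for $N\geq T$, and so is $V_*^N(s^*)$. Each is the minimum of a $\Gamma$-sum of polynomial size when $N=T$, so Theorem 3.1(c) computes it.

To choose the target as well, minimize

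$$V^T(s,z)+(3K+1)c(z,z)$$

over $z$ and the path to $z$. This is again a $\Gamma$-sum of polynomial size. Since $-K\leq V^T(s,z)\leq2K$, a minimizer has $c(z,z)=0$ and minimizes $W^G_z(s)$ among all such $z$. Stop the path at its first visit to $z$. Cycles have nonnegative cost, so this does not raise the cost. By (2.2), the resulting SSP has the least opportunity cost. ∎

### 7.2. *Long Finite Horizons*

*Proof of Theorem 2.2(c).* Theorem 3.1(c) handles $N\leq2T+1$. Otherwise put $N'=N-2T-1$, and choose $1\leq N''\leq m$ so that $m$ divides $N'+N''$. Working in the restricted program, let

$$B=\{(x,y):y\in R^{N'}(x),\ x\in R^{N''}(y)\}.$$

By Lemma 3.1, $B$ is the zero set of the nonnegative convex function

$$\Psi(x,y)=V^{N'}(x,y)+V^{N''}(y,x).$$

Both summands are therefore affine on $B$. On $B$, the first equals $f(x,y)\equiv W(x)-W(y)$.

Let $\Phi$ be the total cost of the first $T+1$ and last $T$ stages of a path from $s$. Let $x$ and $y$ be its states at times $T+1$ and $N-T$. Corollary 6.1 gives

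$$V_*^N(s)=\min\{\Phi+f(x,y):(x,y)\in B\}. \tag{7.1}$$

We solve (7.1) in three steps.

*Step 1: the projections of $B$.* Linear programming computes $W$ and the sets $R_j$. It also decides any system of convex constraints of bounded arity. Indeed, a rational local solution supported on the constraints becomes an actual solution when one applies an operation whose arity is a common denominator.

The powers of $R$ are convex, hence determined by their projections on pairs of coordinates. Given these projections for two relations, polynomially many feasibility tests give those of their composition or intersection. Repeated squaring thus gives the pair projections of $B$ in time polynomial in $n$, $q$, and $\log N$.

*Step 2: the affine hull of $B$.* Represent points by indicator vectors. For each pattern that occurs in $B$ on a pair of coordinates, find a point of $B$ having it by fixing variables successively. By [1], these points generate $B$ under $\operatorname{maj}$.

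Whenever $\operatorname{maj}$ of three chosen points lies outside the linear span of the chosen points, add it. This happens at most $2n|\Lambda|$ times. Since $\operatorname{maj}$ extends to a trilinear map on indicator vectors, the final span is closed under it and contains $B$. Requiring each block of coordinates to sum to one gives the affine hull.

*Step 3: a linear program.* Consider local solutions $\mu$ for $\Phi$, together with consistent distributions supported on the pair projections of $B$. Require the vector $\mu_B$ of marginals of $(x,y)$ to lie in the affine hull of $B$. Minimize the cost of $\mu$ plus $f(\mu_B)$, where $f$ is extended linearly. This relaxes (7.1). We show that it has the same value.

Fix a feasible $\mu$. For each variable $v$, draw $k$ independent samples from $\mu_v$. Draw one $g\sim\omega_k$, and let $z_v$ be its value on those samples. Consider a convex function $\phi$ whose arguments have a local distribution $\mu_\phi$. By the law of large numbers, the samples at its positions can be reordered into $k$ lists whose empirical distribution tends to $\mu_\phi$ in probability. Reordering does not affect $g$, so

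$$\limsup_k E\phi(z)\leq E_{\mu_\phi}\phi. \tag{7.2}$$

This applies to each term of $\Phi$. It also applies to the minimum of $\Psi$ over all but two coordinates, which is nonnegative and vanishes exactly on the corresponding projection of $B$. Hence the $(x,y)$ part of $z$ lies in $B$ with probability tending to one.

It remains to control $f$, whose individual terms need not be convex. For fixed $k$, $Ef(z)$ is a polynomial in $\mu_B$. Suppose $\mu_B$ is the marginal vector of a distribution on $B$. Since $f$ is a sum of functions of single coordinates, we may compute $Ef(z)$ using $k$ independent points from that distribution. As $f$ is affine on $B$, we get $Ef(z)=f(\mu_B)$. This polynomial identity holds on the ordinary convex hull of the indicator vectors of $B$, and so it holds on their affine hull.

Letting $k\to\infty$ shows that (7.1) is at most the objective value of $\mu$. The linear program is therefore exact. The same proof applies when some marginals are required to be point masses, so fixing variables successively yields an optimal first action. ∎

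## 8. LIBRARIES THAT ARE NOT STEADY

*Proof of Theorem 2.3.* In polynomial space one can compute $c^*$ and guess a path or a simple cycle one state at a time, keeping its length and cost. Both problems therefore belong to PSPACE.

For hardness, Theorem 3.1(a) lets us evaluate minimum path and cycle costs over $\Lambda'$. Take $h$ from Theorem 3.1(d), and subtract its minimum. Such shifts change the stage cost only by a known number. Regard $a$ and $b$ as Boolean values.

A large constant multiple of $h(x,\bar x)$ forces $x$ to be Boolean and $\bar x$ to be its negation. With this device, $h(x,y)+h(\bar x,\bar y)$ is zero for unequal Boolean values and a fixed positive number for equal ones. Its sum over the three sides of a triangle is minimized exactly when the three values are not all equal. By Schaefer's representation theorem [16], this relation and the two constants define every Boolean relation through conjunction and existential quantification. Hence the graph of each Boolean gate is the set of minimizers of an expressible function.

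Take a deterministic polynomial-space machine and an input, with a nonaccepting initial configuration. Let a polynomial-size circuit compute its next configuration, with two changes. An accepting configuration is followed by the initial one; call this a *reset*. There is also an idle configuration that follows itself. The circuit outputs a flag, equal to $a$ at a reset and $b$ otherwise.

The state consists of a configuration, a flag, and the auxiliary variables of the gates. Adding the gate functions, each shifted to have minimum zero, gives a nonnegative integer cost $G(s,s')$. Its minimum over the auxiliary coordinates of $s'$ is zero exactly when the configuration and flag in $s'$ correctly follow the configuration in $s$. Put $\eta=h(b,b)>0$ and

$$c(s,s')=2\eta\,G(s,s')+h(s'_{\mathrm{flag}},b)-\eta.$$

A transition with $G=0$ costs $-\eta$ if it is a reset and zero otherwise. Every other transition costs at least $\eta$. A reset is not a loop, and the idle configuration gives a zero-cost loop, so $c^*=0$.

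If the machine accepts, its run gives a negative cycle. If it does not, every cycle has a transition with $G>0$ between successive resets, so no cycle is negative. Thus an SSP with finite opportunity cost exists exactly when the machine does not accept. Since PSPACE is closed under complement, the first problem is PSPACE-hard.

If there is no negative cycle, $V_*^N(s)\geq-K$ for all $N$. If there is one, there is one of length at most $|S|$. Traversing it repeatedly gives

$$V_*^N(s)\leq K(|S|+1)-\lfloor(N-1)/|S|\rfloor.$$

This is below $-K$ for an explicit $N$ of polynomial bit length, which proves the second assertion. ∎

An accepting machine gives a program with no SSP of finite opportunity cost. So (a) implies (c) in Theorem 2.1, completing its proof.

## 9. LARGE WEIGHTS

The convention that weights are counted in unary cannot be dropped from Theorem 2.2(a). With $S=\{0,1\}$ and $c(s,s')=s'+H|s-s'|$, one has $V^N(1,1)=\min\{N,2H+1\}$ for $N\geq2$. Unless P = NP, it cannot be dropped from part (c) either, as the following example shows. The encoding by primes is that of [17].

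**EXAMPLE 9.1.** Use the submodular functions $x$ and $(x-y)^+$ on $\{0,1\}$. Given a formula in 3-conjunctive normal form, assign the first primes $p_1,p_2,\dots$ to its variables, and let $N$ be their product. Time $t$ represents the assignment in which variable $i$ is true when $p_i$ divides $t$.

For each clause, form a ring of coordinates whose length is the product of the primes in that clause. Initially, position $t$ holds 1 exactly when the assignment at time $t$ violates the clause. Charge $N|s'_t-s_{t+1}|$ at each position, with indices taken around the ring. Add one coordinate $y$, and charge $y'+\sum(s_0-y')^+$, where the sum is over the rings.

Any departure from rotation costs at least $N$. Under rotation, the least stage cost is 1 if the current assignment violates a clause, and 0 otherwise. Hence $V_*^N(s)<N$ exactly when the formula is satisfiable.

We have not determined whether Theorem 2.2(b) holds with binary weights for every steady library. In the submodular case, the comparison arguments of lattice programming [19] give a bound that is independent of the costs.

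**THEOREM 9.1.** *Let $S$ be a finite lattice whose longest chain has $\ell+1\geq2$ elements. Let $c$ be real valued and submodular on $S\times S$, and let $c(s^*,s^*)=c^*$. Then the limits $W^G_{s^*}(s)$, $W^L_{s^*}(s)$, and $\mathrm{OC}(s^*)$ are attained at $M=\ell$.*

*Proof.* Take $c^*=0$. The cheapest cycles of a given length form a shift invariant sublattice, whose greatest element repeats a loop. Hence all cycles have nonnegative cost.

Consider infinite paths that eventually remain at $s^*$, and call one *best* if it has least cost for its initial state. By submodularity, if $X$ and $Y$ are best paths from $x\leq y$, then $X\wedge Y$ and $X\vee Y$ are best paths from $x$ and $y$, respectively.

Take a best path from the greatest state. The join of all its forward shifts is a decreasing best path. Deleting repetitions gives a best path $Y^+$ that reaches $s^*$ within $\ell$ stages. Dually, there is such a path $Y^-$ from the least state.

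If $X$ is any best path, then $(X\wedge Y^+)\vee Y^-$ is a best path from the same state, and it equals $s^*$ from time $\ell$ onward. This proves the assertion for $W^G_{s^*}$. Reversing time proves it for $W^L_{s^*}$, and maximizing over the final state proves it for $\mathrm{OC}(s^*)$. ∎

For $S=\{0,1\}^n$ one has $\ell=n$. Optimal guidance and the optimal tail can then be computed in strongly polynomial time by submodular minimization [11], given a subroutine that evaluates $c$.
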